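# Causal Effects without Instruments in Non-Gaussian Treatment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select among possibly invalid instruments usually need a plurality of valid ones. We show that for the count and proportion treatments used in the Bayesian model averaging procedure gIVBMA, no instrument is needed, and the latent Gaussian assumption can be dropped. Suppose the treatment follows a natural exponential family given the unobservables, whose joint distribution is otherwise arbitrary. Under a mild condition on the observed outcome distribution, a linear causal effect is identified for every mixed Poisson treatment. For continuous families, it is identified if and only if the tails of the family are at least as heavy as Poisson tails, up to a constant in the exponent. When effects vary across individuals, the data identify a value within their range. For Beta treatments, the whole additive dose-response function is identified. We prove that the effect is a weakly continuous functional of the observed distribution. This gives posterior consistency of gIVBMA when every instrument is invalid, and finite-sample confidence sets that shrink to a point. The worst-case rate is at best logarithmic, and these sets attain it for Gamma treatments.

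## 1 Introduction

Instrumental variables (IV) are the standard remedy for unobserved confounding, but their validity is often in doubt. A large literature therefore asks how few valid instruments are enough. Steiner and Steel (2025), building on Karl and Lenkoski (2012), approach this question through Bayesian model averaging. Their procedure, gIVBMA, averages over the possible roles of each candidate instrument, and they argue that it does not require the valid instruments to form a plurality. Their consistency theorem concerns conditional Bayes factors, with the remaining parameters held at their true values. It leaves open when the causal effect itself can be learned.

One of their simulations points to an unexpected answer. With a Poisson treatment and $n=500$, the median absolute error of gIVBMA is $0.006$ when the first-stage $R^2$ is $0.1$, and $0.007$ when it is $0.01$. For oracle two-stage least squares, the errors are $0.018$ and $0.048$. The instruments hardly seem to matter to gIVBMA. One might suspect that its Gaussian model for the confounder is what identifies the effect.

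Our main contribution is to show that identification needs neither instruments nor a model for the confounder, and to determine which treatment distributions have this property. We keep only the assumption that, given the unobservables, the treatment is drawn from a specified family. The confounder may have any dimension and distribution, and may act nonlinearly on both treatment and outcome. We prove the following.

1. Poisson, negative binomial and other mixed Poisson treatments identify a linear effect (Theorem 1).
2. A continuous natural exponential family does so if and only if its tails are heavy enough, and the Poisson tail marks the threshold (Theorem 2). Both theorems allow individual effects that depend on the confounder.
3. Beta treatments identify an arbitrary additive dose-response function (Theorem 3).
4. The identified effect is continuous in the observed distribution, which leads to consistent Bayesian and frequentist inference (Theorems 4 and 5).

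Work on invalid instruments mostly relies on majority or plurality rules (Kang et al., 2016; Guo et al., 2018; Mei et al., 2026). Lewbel (2012) and Tchetgen Tchetgen et al. (2021) allow all exclusion restrictions to fail, but need an observed exogenous variable that shifts the variance of the treatment. We use no third variable.

Identification from non-Gaussianity goes back to Reiersøl (1950). Hoyer et al. (2008) and Lewbel et al. (2024) develop it for confounded regressions in which mutually independent latent factors enter linearly. We impose no such factor structure. Park and Raskutti (2015) use Poisson overdispersion to identify graphs without hidden confounders, and Saha et al. (2026) use mixture identifiability when the confounder is categorical.

The closest result we know is that of Wang and Miao (2024), which is related to identification at infinity (D'Haultfœuille and Maurel, 2013). They identify additive effects from extreme outcome quantiles, without specifying a treatment family. They require an error tail lighter than any exponential, and a ratio of conditional to marginal error densities bounded away from zero and infinity. The second condition already fails in the Poisson-log-normal model with correlated errors. We need neither condition, but we do restrict the treatment family. Sensitivity models for continuous treatments (Rosenbaum, 1989; Marmarelis et al., 2022) have been used to bound causal effects. Theorem 3 gives point identification of additive effects in Rosenbaum's model.

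Section 2 sets out the model, and Section 3 contains the identification results. Section 4 treats posterior consistency, Section 5 gives confidence sets and rates, and Section 6 concludes. Most proofs are in the Supplementary Material.

## 2 The sampling model

### 2.1 Model specification

Let $\mathcal F$ be a family of distributions on $\mathbb R$. Each individual has an unobserved triple $(F,T,W)$, consisting of a treatment distribution $F\in\mathcal F$, a treatment effect $T$ and a baseline outcome $W$. The potential outcomes are $Y(x)=Tx+W$, and we observe $(X,Y)$, where
$$
X\mid (F,T,W)\sim F,\qquad Y=TX+W. \tag{1}
$$
A *structure* is any joint law $G$ of $(F,T,W)$ under which $T$ is bounded. The bound need not be known. We write $P_G$ for the observed law of $(X,Y)$, and call $[\operatorname{ess\,inf}T,\operatorname{ess\,sup}T]$ the *effect range* of $G$. The structure has *constant effect* $\tau$ if $T\equiv\tau$.

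The Poisson version of gIVBMA, which uses the latent Gaussian framework of Steel and Zens (2024), is the special case
$$
F=\mathrm{Poisson}\{\exp(\Gamma+Z\Delta+H)\},\qquad T=\tau,\qquad W=\alpha+Z\beta+\epsilon, \tag{2}
$$
with $(\epsilon,H)\sim N(0,\Sigma)$ independent of the candidate instruments $Z$. In (1), the candidate instruments are absorbed into $(F,T,W)$. They may be irrelevant, affect the outcome directly, or be confounded themselves.

The first part of (1) is a substantive assumption. It says that the variation of $X$ within its individual distribution $F$ is unconfounded. This variation is never observed, and it may be an arbitrarily small share of the variance of $X$.

### 2.2 Treatment families

A natural exponential family consists of the laws
$$
F_\eta(dx)=e^{\eta x-A(\eta)}\nu(dx),\qquad A(\eta)=\log\int e^{\eta x}\,\nu(dx),
$$
for $\eta\in\Theta=\{A<\infty\}$. We assume that $\nu$ is not a point mass and that $\Theta$ has nonempty interior. Define the tail index
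$$
\rho=\limsup_{|\eta|\to\infty}\frac{\log\max\{A(\eta),1\}}{|\eta|}\in[0,\infty].
$$
For any member of the family, Section S.1 shows that
$$
\rho>0\quad\Longleftrightarrow\quad \mathbb E\,(1+|X|)^{c|X|}=\infty\ \text{ for some }c>0. \tag{3}
$$
Gaussian and binomial families have $\rho=0$, and the Poisson family has $\rho=1$. Gamma and inverse Gaussian families have $\rho=\infty$, as does every family with $\Theta\ne\mathbb R$.

In the Poisson family we allow the rate $\lambda=e^\eta$ to be zero. Since $\lambda$ has an arbitrary distribution, this family also covers treatments that are conditionally negative binomial, zero-inflated Poisson, or any other Poisson mixture.

Write $\varphi(\theta\mid x)=\mathbb E[e^{i\theta Y}\mid X=x]$. An observed law is *band-limited* if there is a finite $b$ such that $\varphi(\theta\mid X)=0$ almost surely for each $\theta>b$. This is an exceptional situation. It cannot occur if the conditional characteristic functions have no zeros, or if $\mathbb E[e^{cY}\mid X]<\infty$ for some $c\neq0$.

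## 3 Identification

### 3.1 Count treatments

**Theorem 1.** *Let $\mathcal F$ be the Poisson family, and let two structures have the same observed law.*

*(i) If $0<\mathbb E[e^{cY};X=k]<\infty$ for some $k\ge1$ and some $c\ne0$, their effect ranges intersect. In particular, a constant effect is identified.*

*(ii) Suppose instead that for every real $\theta$ there is a $k\geq 1$ with $\mathbb E[e^{i\theta Y};X=k]\ne0$. If both structures have constant effects, these effects are equal.*

*Proof.* Part (i) is proved in Section S.2.2. For (ii), suppose the effects are $\tau\neq\tau'$, and put $\theta=\pi/(\tau-\tau')$. For complex $|s|\le1$, evaluate $\Phi(s)=\mathbb E[s^Xe^{i\theta(Y-\tau X)}]$ under each structure:
$$
\Phi(s)=\mathbb E\big[e^{\lambda(s-1)}e^{i\theta W}\big]=\mathbb E\big[e^{\lambda'(-s-1)}e^{i\theta W'}\big].
$$
The first expression is analytic and bounded by one on $\operatorname{Re}s<1$. The second has the same properties on $\operatorname{Re}s>-1$. They agree on the unit disc, so together they define a bounded entire function. By Liouville's theorem, $\Phi$ is constant. Hence $\mathbb E[e^{i\theta Y};X=k]=0$ for all $k\ge1$, a contradiction. ∎

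Both conditions concern only the observed law, so they place no restriction on competing explanations of the data. Some condition is needed, since Section S.2.3 gives a band-limited counterexample.

To interpret (i) under heterogeneous effects, define
$$
\tau^*(P)=\sup\{\operatorname{ess\,inf}\nolimits_G T:\ P_G=P\}.
$$
This number depends only on $P$, and it lies in the effect range of every structure that generates $P$. The data therefore identify a value between the smallest and largest individual effects. In particular, if all individual effects exceed some positive constant, no confounder can make the data compatible with zero effects. We do not claim that the average effect is identified.

### 3.2 Continuous treatments

For continuous families we obtain a complete characterisation.

**Theorem 2.** *Let $\mathcal F$ be a natural exponential family such that $\nu$ has no atoms. The following are equivalent.*

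*(a) $\rho>0$.*

*(b) Any two structures with the same observed law have intersecting effect ranges, provided that law is not band-limited.*

*(c) Any two constant-effect structures with the same observed law have the same effect, provided that law has finite moments of all orders and $\varphi(\cdot\mid x)$ has no zeros for almost every $x$.*

*If $\rho=\infty$, the proviso in (b) can be dropped. If $\rho=0$, then (c) fails for every pair of distinct effects, whether or not $\nu$ has atoms.*

The proof is in Section S.2.3.

Non-Gaussianity alone is thus insufficient. For example, a base density proportional to $\exp(-|x|^a)$ gives identification for $a=1$ but for no $a>1$.

Gamma treatments identify the effect with no condition on the outcome, and their shape need not be known. Indeed, for $r<r'$, a Gamma variable of shape $r$ is a Gamma variable of shape $r'$ times an independent $\mathrm{Beta}(r,r'-r)$ variable. Two structures with different shapes can therefore be written in the same family.

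The theorem rests on an inequality that holds for all these families. Let $S$ have density $\{2\cosh(\pi s/2)\}^{-1}$, and let $p$ be the $\nu$-density of $X$. Suppose two structures have the same observed law, and their effect ranges are a distance $\delta>0$ apart. Then, for $0<\omega<\theta\delta/2$ and almost every $x$,
$$
p(x)\,|\varphi(\theta\mid x)|\le\frac{1}{\pi(\theta\delta/2-\omega)}\int\exp\{\eta x-\mathbb E\,A(\eta+\omega S)\}\,d\eta. \tag{4}
$$
Confounding can thus imitate a causal effect only if the outcome distribution is very smooth. For a Gaussian treatment, (4) requires Gaussian decay of $\varphi$, which jointly Gaussian errors supply. When $\rho>0$, it forces $\varphi(\theta\mid x)=0$ for $\theta>\pi/(\rho\delta)$.

### 3.3 Proportions and nonlinear effects

Steiner and Steel (2025) model malaria prevalence by a Beta distribution with mean $\mu$ and dispersion $r$. Its density is proportional to
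$$
\exp\{\mu r\operatorname{logit}(x)\}\,x^{-1}(1-x)^{r-1},
$$
so the natural parameter $\mu r$ is automatically bounded. This allows a stronger conclusion. Consider
$$
\Pr(X\in dx\mid\eta,W)\propto e^{\eta s(x)}\nu(dx),\qquad Y=h(X)+W, \tag{5}
$$
where $s$ is a known injective measurable function. The measurable function $h$, the atomless $\sigma$-finite measure $\nu$ and the law of $(\eta,W)$ are all unknown.

**Theorem 3.** *Suppose two models of the form (5), each with bounded $\eta$, have the same observed law. Then $h(X)-h'(X)$ is almost surely constant.*

The proof is in Section S.2.4.

For a Beta treatment with unknown dispersion, the dose-response function is therefore identified up to its intercept, for every joint law of $(\mu,W)$. The choice $s(x)=x$ and $\eta=\gamma U$ with $U\in[0,1]$ is the sensitivity model of Rosenbaum (1989). In that model, additive effects of a continuous dose are point identified for every finite $\gamma$.

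### 3.4 Multiple treatments and non-Gaussian outcomes

Suppose, as in gIVBMA, that treatments $X_1,\dots,X_l$ are independent given the unobservables and have constant effects. Then $(X_1,Y)$ satisfies (1) with baseline outcome $W+\sum_{j>1}\tau_jX_j$. Our results apply to each $\tau_j$ separately, whatever the families of the other treatments.

They also apply when the outcome is Poisson with rate $e^q$, where $q=\tau X+W$. The conditional generating function of the outcome gives the conditional Laplace transform of $e^q$ on an interval. It therefore determines the law of $(X,q)$, and we can use $q$ in place of $Y$.

## 4 Posterior consistency of gIVBMA

From now on, effects are constant and observations are independent and identically distributed. Call an observed law *regular* in each of the following cases:

- $\mathcal F$ is Poisson, and the law satisfies either condition of Theorem 1.
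- $\mathcal F$ is an atomless natural exponential family with $\rho>0$, and the law is not band-limited.
- $\mathcal F$ is the Beta family with a given dispersion.

Identification would be of little use if very different effects could produce arbitrarily similar data. The next result excludes this, without compactness assumptions on the effect or the confounder.

**Theorem 4.** *Let $P_G$ be regular with effect $\tau$, and let $G_j$ be any structures in the same family with constant effects $\tau_j$. If $P_{G_j}\to P_G$ weakly, then $\tau_j\to\tau$.*

**Corollary 1.** *In each of the following settings, the posterior probability of every neighbourhood of the true effect tends to one almost surely.*

*(i) The true law is regular, and it lies in the Kullback–Leibler support of a prior on constant-effect structures whose observed laws have densities with respect to a common measure.*

*(ii) The data follow (2) with any $\beta$, any $\Delta$ and any positive definite $\Sigma$. The vector $Z$ has a nonsingular covariance matrix and an everywhere finite moment generating function. The prior is that of gIVBMA, with the BRIC or hyper-$g/n$ choice of $g$ and either covariance prior.*

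Both results are proved in Section S.2.5.

Part (ii) concerns the full model-averaged posterior. It covers the cases where every instrument is invalid and where every instrument is irrelevant.

The latent Gaussian assumption is valuable for precision. Suppose $(\log\lambda,W)$ is jointly Gaussian with $\operatorname{var}(\log\lambda)=\sigma^2>0$, and let $m_j=\mathbb E\lambda^j$ be the factorial moments of $X$. Then $\operatorname{cov}(\lambda^j,W)=jm_j\operatorname{cov}(\log\lambda,W)$, so the confounding cancels from
$$
\frac{\operatorname{cov}\{X(X-1),Y\}}{m_2}-\frac{2\operatorname{cov}(X,Y)}{m_1}
=\tau\Big(\frac{m_3}{m_2}-\frac{2m_2}{m_1}+m_1\Big)=\tau\, m_1(e^{\sigma^2}-1)^2 .
$$
Sample moments give a $\sqrt n$-consistent estimator that ignores $Z$. This agrees with the simulation described in Section 1.

## 5 Confidence sets and rates

We follow the neighbourhood method of Donoho (1988). Let $\|P-Q\|$ be the supremum of $|P(D)-Q(D)|$ over the sets $D=\{(x,y):x\in J,\ y-tx\in B\}$, where $J,B$ are intervals and $t\in\mathbb R$. Let $\mathbb P_n$ be the empirical distribution. For a level $\alpha\in(0,1)$, define
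$$
\varepsilon_n^2=\frac{32}{n}\log\frac{8(n+1)^{12}}{\alpha},\qquad
C_n=\{t:\ \|P_G-\mathbb P_n\|\le\varepsilon_n\text{ for some }G\text{ with constant effect }t\}.
$$
Write $r_n=\sup_{t\in C_n}|t-\tau|$, with $r_n=0$ if $C_n$ is empty.

**Theorem 5.** *Let the data come from a structure with constant effect $\tau$ and observed law $P$.*

*(i) For every $n$, the event $E_n=\{\|\mathbb P_n-P\|\le\varepsilon_n\}$ has probability at least $1-\alpha$, and $\tau\in C_n$ on $E_n$. If $P$ is regular, then $r_n\to0$ almost surely.*

*(ii) Let $b>0$. The following implications hold on $E_n$. For the Poisson family and any integer $k\ge4$,*
$$
\Pr(X=k)>3\Pr(|W|>b)+10\varepsilon_n\quad\Longrightarrow\quad r_n\le 2b/\lfloor\sqrt k\rfloor .
$$
*For the Gamma family with shape $r$ and any $a>0$,*
$$
\Pr(a\le X\le2a)>(1+8^r)\{\Pr(|W|>b)+2\varepsilon_n\}\quad\Longrightarrow\quad r_n\le4b/a .
$$

*(iii) For any natural exponential family, fix a nondegenerate compact interval in the interior of $\Theta$. Let $\mathcal G$ consist of the constant-effect structures with $\eta$ in this interval and $\mathbb Ee^{W^2/4}\le2$. There is a $c>0$ such that, for all large $n$,*
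$$
\inf_{\hat\tau}\sup_{G\in\mathcal G}\Pr\{|\hat\tau-\tau|\ge c(\log n)^{-1/2}\}\ge\tfrac14 .
$$

The proof is in Section S.2.6.

When $W$ is sub-Gaussian, we may take $b$ of order $\sqrt{\log n}$ in (ii). This gives three rates.

- For Gamma structures in $\mathcal G$, take $a$ to be a small multiple of $\log n$. Then $r_n=O\{(\log n)^{-1/2}\}$ on $E_n$, uniformly over $\mathcal G$. This matches (iii), although $C_n$ is valid over the unrestricted model.
- For a Poisson treatment with log-normal rate, $\Pr(X=k)\ge\exp(-C\log^2k)$ for large $k$. This gives $r_n\le\exp(-c\sqrt{\log n})$ on $E_n$.
- For a Poisson treatment with $\Pr(X=k)$ bounded below by a negative power of $k$, the rate is polynomial in $n$.

## 6 Conclusion

The treatment distribution can identify a causal effect without any instrument and without a model for the confounder. For continuous natural exponential families, this happens exactly when the tail condition (3) holds. It also happens for mixed Poisson and Beta treatments.

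This has two consequences for users of gIVBMA. With a correctly specified Poisson model, the posterior is consistent even when all instruments are invalid. However, choosing a Poisson or Beta treatment model is itself an identifying assumption, and deserves the same scrutiny as an exclusion restriction. Valid instruments and parametric assumptions remain useful, because estimation without them can be very slow.

We have not classified all discrete exponential families or developed an algorithm for computing $C_n$. Both are left for future work.

# Supplementary Material

## S.1 Notation and standard results

Let $I$ be the interior of the convex hull of the support of $\nu$, and let $A^*(x)=\sup_\eta\{\eta x-A(\eta)\}$. Primes mark quantities belonging to a second structure. We use four standard results.

**Convex duality.** The function $A^*$ is finite and continuous on $I$, and $A(\eta)=\sup_{x\in I}\{\eta x-A^*(x)\}$ for every real $\eta$ (Barndorff-Nielsen, 1978, Chapters 5 and 9).

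**Poisson–Jensen inequality.** Let $f$ be bounded and continuous on $|\operatorname{Im}\zeta|\le\omega$ and analytic inside. With $S$ as in (4), for real $\eta$,
$$
\log|f(\eta)|\le\tfrac12\,\mathbb E\big[\log|f(\eta+\omega S+i\omega)|+\log|f(\eta+\omega S-i\omega)|\big].
$$

**Carlson's theorems** (Titchmarsh, 1939, §§5.8–5.81). Let $f$ be analytic and $O(e^{c|z|})$ on $\operatorname{Re}z\ge0$. Then $f\equiv0$ if $f(iu)=O(e^{-a|u|})$ for some $a>0$. Also, $f\equiv0$ if $c<\pi$ and $f$ vanishes at all nonnegative integers.

**Boundary uniqueness.** A function that is continuous on a closed strip, analytic inside, and zero on an interval of the boundary vanishes identically. This follows from Schwarz reflection.

To verify (3), take $\nu$ to be the member of the family under consideration, which does not change $\rho$. We have
$$
|\eta x|\le c|x|\log(1+|x|)+|\eta|e^{|\eta|/c}.
$$
So if the expectation in (3) is finite for a given $c$, then $\rho\le1/c$. Conversely, let $\rho=0$ and $a>0$. Chernoff's bound with $\eta=\pm a\log x$ gives $\Pr(|X|>x)\le2\exp(x-ax\log x)$ for large $x$. Since $a$ is arbitrary, the expectation in (3) is finite for every $c$.

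## S.2 Derivations and proofs

### S.2.1 An uncertainty principle

The following lemma is in the tradition of uniqueness theorems based on logarithmic integrals (Koosis, 1988).

**Lemma 1.** *Let $L$ be analytic on $I+i\mathbb R$, with $|L(x+iu)|\le\exp\{A^*(x)-\kappa|u|\}$ for some $\kappa>0$. For $0<\omega<\kappa$ and $x\in I$,*
$$
|L(x)|\le\frac1{\pi(\kappa-\omega)}\int\exp\{\eta x-\mathbb E\,A(\eta+\omega S)\}\,d\eta .
$$
*If $\rho\kappa>\pi/2$, then $L\equiv0$.*

*Proof.* For $|\operatorname{Im}\zeta|<\kappa$, put
$$
g(\zeta)=\frac1{2\pi}\int L(x+iu)e^{-(x+iu)\zeta}\,du .
$$
This function is analytic, and by Cauchy's theorem it does not depend on $x\in I$. Let $K=1/\{\pi(\kappa-\omega)\}$. On $|\operatorname{Im}\zeta|\le\omega$,
$$
|g(\zeta)|\le K\exp\{A^*(x)-x\operatorname{Re}\zeta\}\qquad\text{for every }x\in I. \tag{S.1}
$$
Thus $e^{x\zeta}g(\zeta)$ is bounded on this strip. Minimising (S.1) over $x$ also gives $|g(\zeta)|\le Ke^{-A(\operatorname{Re}\zeta)}$. Apply the Poisson–Jensen inequality to $e^{x\zeta}g(\zeta)$ and use $\mathbb ES=0$ to obtain
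$$
|g(\eta)|\le K\exp\{-\mathbb E\,A(\eta+\omega S)\},\qquad\eta\in\mathbb R .
$$
Using (S.1) at points on either side of $x$ shows that $e^{x\eta}g(\eta)$ is integrable. Fourier inversion gives $L(x)=\int e^{x\eta}g(\eta)\,d\eta$, which proves the inequality.

If $\rho\kappa>\pi/2$, choose $\omega<\kappa$ and $\rho_1<\rho$ with $\rho_1\omega>\pi/2$. There is a sequence $\eta_j$, tending to $+\infty$ or to $-\infty$, with $A(\eta_j)\ge e^{\rho_1|\eta_j|}$. For large $j$, convexity gives $A\ge A(\eta_j)$ on the half-line beyond $\eta_j$. For fixed $\eta$, the variable $\eta+\omega S$ lies in that half-line with probability at least $c\,e^{-\pi|\eta_j|/(2\omega)}$. Since $A$ has an affine minorant, it follows that $\mathbb EA(\eta+\omega S)=\infty$ for every $\eta$. Hence $L$ vanishes on $I$, and so everywhere. ∎

We apply the lemma as follows. Suppose two structures have the same observed law and effect ranges a distance $\delta>0$ apart. Subtracting a multiple of $X$ from $Y$ changes neither $|\varphi|$ nor the hypotheses of Theorems 1(i) and 2(b). We may therefore assume $T\ge\delta/2$ and $T'\le-\delta/2$. Define
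$$
L_\theta(z)=\mathbb E\exp\{z\eta-A(\eta)+i\theta(zT+W)\},
$$
and define $L'_\theta$ in the same way. Since $T$ is bounded, $L_\theta$ is analytic on $I+i\mathbb R$, and
$$
|L_\theta(x+iu)|\le e^{A^*(x)}\,\mathbb Ee^{-\theta uT},\qquad
\mathbb E[e^{i\theta Y};X\in dx]=L_\theta(x)\,\nu(dx)\ \text{ on }I. \tag{S.2}
$$
Suppose that $L_\theta\equiv L'_\theta$ for some $\theta>0$. Use the bound for $L_\theta$ when $u\ge0$, and the bound for $L'_\theta$ when $u\le0$. This gives
$$
|L_\theta(x+iu)|\le\exp\{A^*(x)-\theta\delta|u|/2\}, \tag{S.3}
$$
so Lemma 1 applies with $\kappa=\theta\delta/2$.

### S.2.2 Proof of Theorem 1(i)

Suppose the effect ranges are disjoint, and use the construction above. Here $\nu=\sum_j\delta_j/j!$, $A(\eta)=e^\eta$, $I=(0,\infty)$ and
$$
L_\theta(z)=\mathbb E[\lambda^ze^{-\lambda}e^{i\theta(zT+W)}],
$$
with $0^z=0$. By (S.2), $L_\theta$ and $L'_\theta$ agree at the positive integers. We extend this equality first in $z$ and then in $\theta$.

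Let $M$ bound $|T|$ and $|T'|$. For $x\ge1$, we have $\lambda^xe^{-\lambda}\le\int_\lambda^\infty t^xe^{-t}dt\le\Gamma(x+1)$ and
$$
\frac{\Gamma(x+1)^2}{|\Gamma(x+1+iu)|^2}=\prod_{j\ge1}\Big(1+\frac{u^2}{(x+j)^2}\Big)\le\frac{\sinh\pi u}{\pi u}\le e^{\pi|u|}.
$$
Therefore, for $z=x+iu$ with $x\ge1$,
$$
\left|\frac{L_\theta(z)-L'_\theta(z)}{\Gamma(z+1)}\right|\le2e^{(\pi/2+M|\theta|)|u|}.
$$
Carlson's second theorem, with $z$ shifted by one, gives $L_\theta\equiv L'_\theta$ for $|\theta|<\pi/(2M)$.

Now take $k$ and $c$ from the hypothesis. Under either structure,
$$
\mathbb E[\lambda^ke^{-\lambda}e^{c(kT+W)}]=k!\,\mathbb E[e^{cY};X=k]<\infty .
$$
For fixed $u$, both $L_\theta(k+iu)$ and $L'_\theta(k+iu)$ therefore extend to complex $\theta$ in the strip between $\operatorname{Im}\theta=0$ and $\operatorname{Im}\theta=-c$. The extensions are continuous on the closed strip and analytic inside. By boundary uniqueness, they agree for all real $\theta$. As $u$ is arbitrary, the identity theorem gives $L_\theta\equiv L'_\theta$ for all real $\theta$.

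Since $\rho=1$, (S.3) and Lemma 1 give $L_\theta(k)=0$ for $\theta>\pi/\delta$. Boundary uniqueness then gives $L_0(k)=0$. But $L_0(k)=k!\Pr(X=k)>0$, a contradiction. ∎

### S.2.3 Proof of Theorem 2

**(a) implies (b).** Suppose the effect ranges are disjoint. Since $\nu$ has no atoms, it is concentrated on $I$. For each $\theta$, (S.2) shows that $L_\theta=L'_\theta$ on an uncountable subset of $I$. Hence $L_\theta\equiv L'_\theta$.

As $L_\theta(x)=p(x)\varphi(\theta\mid x)$, (S.3) and Lemma 1 give (4). They also give $\varphi(\theta\mid X)=0$ almost surely for $\theta>\pi/(\rho\delta)$, so the law is band-limited. If $\rho=\infty$, we obtain $\mathbb Ee^{i\theta Y}=0$ for every $\theta>0$, which is impossible for any law.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Let $\rho=0$, with $\nu$ now allowed to have atoms. It suffices to construct structures with effects $1$ and $0$. Replacing $Y$ by $\tau'X+(\tau-\tau')Y$ then gives any other pair. Write $\hat f(\theta)=\int e^{i\theta w}f(w)\,dw$.

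*Step 1: two compound Poisson laws.* Choose a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$, and set
$$
v(w)=b\chi(bw)-b\chi(b(w+1)).
$$
Then $\hat v(\theta)=1-e^{-i\theta}$ on $[-b,b]$, and $\|v\|_1\le b\,\|d\chi/dw\|_1$. Fix $b\in(0,1)$ so that $\|v\|_1\le1/4$. Define
$$
N(w)=2|v(w-1)|+2|v(-w-1)|,\qquad m=\int N\le1,\qquad N'(w)=N(w+1)+(1+m)v(w).
$$
The function $N$ is even and nonnegative. Since $N(w+1)\ge2|v(w)|$, the function $N'$ is also nonnegative. Both have mass $m$ and finite moments of all orders.

Put $a=1+m-\hat N$ and $a'=1+m-\hat N'$. For every $t>0$, both $e^{-t(a-1)}$ and $e^{-t(a'-1)}$ are compound Poisson characteristic functions. The function $a$ is real, even and at least one. Direct substitution gives
$$
a'(\theta)=e^{-i\theta}a(\theta),\qquad|\theta|\le b. \tag{S.4}
$$

*Step 2: a band-limited pair.* Let $\psi$ be a smooth characteristic function that is positive on $(-b,b)$ and zero elsewhere. The normalised self-convolution of a smooth even bump function provides one.

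Define a measure $\mu(d\eta,dw)$ as follows. Its $\eta$-marginal is $e^{-2\cosh\eta}d\eta$, and given $\eta$ the variable $w$ has characteristic function
$$
\psi(\theta)\exp\big[-e^\eta\{a(\theta)-1\}-e^{-\eta}\{a(-\theta)-1\}\big].
$$
Define $\mu'$ with $a'$ in place of $a$. Let $M(x,\theta)=\int e^{x\eta+i\theta w}d\mu$, and define $M'$ likewise. Both vanish for $|\theta|\ge b$. For $|\theta|<b$, (S.4) gives
$$
M(x,\theta)=\psi(\theta)\int e^{x\eta-2a(\theta)\cosh\eta}\,d\eta>0,\qquad
M'(x,\theta)=\psi(\theta)\int e^{x\eta-2a(\theta)\cosh(\eta-i\theta)}\,d\eta .
$$
We may shift the contour in the second integral by $i\theta$, because $|\theta|<\pi/2$ and the integrand decays doubly exponentially between the two lines. Thus, for all real $x$ and $\theta$,
$$
M'(x,\theta)=e^{i\theta x}M(x,\theta). \tag{S.5}
$$

*Step 3: removing the zeros.* Let $\mu_j$ and $\mu'_j$ be the images of $\mu$ and $\mu'$ under $(\eta,w)\mapsto(j\eta,w/j)$. Their transforms $M(jx,\theta/j)$ and $M'(jx,\theta/j)$ again satisfy (S.5). Their common $\eta$-marginal has density proportional to $e^{-2\cosh(\eta/j)}$.

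Since $\rho=0$, the integral $\int e^{A(\eta+t)+s|\eta|}d\mu_j$ is finite for all $s$ and $t$. Hence $e^A\mu_j$ and $e^A\mu'_j$ are finite measures of equal mass. Under $e^A\mu_j$, the treatment has all exponential moments. The variable $W$ has all moments, because its conditional moments are bounded by polynomials in $e^{|\eta|/j}$. Choose $c_j>0$ so that
$$
G=\sum_jc_je^A\mu_j,\qquad G'=\sum_jc_je^A\mu'_j
$$
are probability measures. Let the $c_j$ decrease fast enough that $X$ and $W$ have all moments under $G$.

Give $G$ the effect $1$ and $G'$ the effect $0$. By (S.5), both structures satisfy
$$
\mathbb E[e^{i\theta Y};X\in dx]=e^{i\theta x}\sum_jc_jM(jx,\theta/j)\,\nu(dx).
$$
Their observed laws therefore coincide. Every term of the sum is nonnegative, and the terms with $jb>|\theta|$ are positive. So $\varphi(\cdot\mid x)$ has no zeros, and (c) fails. ∎

For the Poisson family, translate $\mu$ and $\mu'$ from Step 2 by $-1$ in $\eta$. This preserves (S.5) and makes $e^A=\exp(e^\eta)$ integrable. Normalising gives the band-limited counterexample mentioned after Theorem 1.

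### S.2.4 Proof of Theorem 3

Let $e^{A(\eta)}$ be the normalising constant in (5). The $\nu$-density of $X$ is $\mathbb Ee^{\eta s(x)-A(\eta)}$, which is finite for some $x$. Since $\eta$ is bounded, $\mathbb Ee^{-A(\eta)}<\infty$. Therefore
$$
K_\theta(z)=\mathbb E\,e^{\eta z-A(\eta)+i\theta W}
$$
is entire of exponential type and bounded on the imaginary axis. Bayes' formula gives
$$
\varphi(\theta\mid x)=e^{i\theta h(x)}K_\theta(s(x))/K_0(s(x)).
$$
Put $d=h-h'$, $U_\theta=K_\theta K'_0$ and $V_\theta=K'_\theta K_0$. For almost every $x$ and all $\theta$,
$$
V_\theta(s(x))=e^{i\theta d(x)}U_\theta(s(x)). \tag{S.6}
$$
The corresponding values of $s(x)$ form an uncountable set, because $X$ has no atoms and $s$ is injective.

By continuity, there is a $\theta_0>0$ with $U_\theta(0)V_\theta(0)\ne0$ for $|\theta|\le\theta_0$. For such $\theta$, the ratio $R_\theta=V_\theta/U_\theta$ is a nonzero meromorphic function. By (S.6) and the identity theorem, $R_\theta=(R_{\theta/j})^j$ for every positive integer $j$. The order of any zero or pole of $R_\theta$ is thus divisible by every $j$, so there are none.

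Hadamard's factorisation theorem now gives $R_\theta(z)=Ce^{\beta z}$. Since $|R_\theta|=1$ at uncountably many real points, we have $|C|=1$ and $\beta=i\gamma$ with $\gamma$ real. The function $f(z)=e^{i\gamma z/2}U_\theta(z)$ has exponential type and satisfies
$$
|f(iu)|=e^{-\gamma u/2}|U_\theta(iu)|=e^{\gamma u/2}|V_\theta(iu)|=O(e^{-|\gamma u|/2}).
$$
As $f(0)\ne0$, Carlson's first theorem forces $\gamma=0$. Hence $e^{i\theta d(X)}$ is almost surely constant for each $|\theta|\le\theta_0$. The characteristic function of $d(X)$ has modulus one near zero, so $d(X)$ is degenerate. ∎

### S.2.5 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Let $(F_j,W_j,X_j,Y_j)$ be generated by $G_j$. Since $X_j$ is tight, for any $\varepsilon>0$ there are compact sets $K_m$ with $\mathbb EF_j(K_m^c)\le\varepsilon4^{-m}$ for all $j$. By Markov's inequality, with probability at least $1-\varepsilon$ we have $F_j(K_m^c)\le2^{-m}$ for all $m\ge1$. So the random measures $F_j$ are tight in the weak topology.

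Every subsequence therefore has a further subsequence along which $(F_j,X_j,Y_j)$ converges in law to some $(F,X,Y)$ and $\tau_j\to t\in[-\infty,\infty]$. Here $(X,Y)\sim P_G$.

We first show that $F\in\mathcal F$ almost surely. The Poisson family is weakly closed. The closure of the Beta family adds only point masses at $0$ and $1$. For a natural exponential family, suppose that $F_{\eta_j}$ converges weakly and $\eta_j\to\eta\in[-\infty,\infty]$.

- If $\eta$ is finite, integration against continuous compactly supported functions shows that the limit is proportional to $e^{\eta x}\nu(dx)$. It therefore belongs to $\mathcal F$.
- If $\eta=+\infty$, then $F_{\eta_j}(-\infty,a]/F_{\eta_j}[a',\infty)\to0$ whenever $a<a'<\sup I$. The limit is then the point mass at $\sup I$. The case $\eta=-\infty$ is symmetric.

In the continuous cases, the closure thus adds at most two point masses. They receive probability zero because $X$ has no atoms.

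If $t$ is finite, put $V_j=W_j$ and $V=Y-tX$. If $t$ is infinite, put $V_j=-W_j/\tau_j=X_j-Y_j/\tau_j$ and $V=X$. In both cases, $(F_j,X_j,V_j)$ converges in law to $(F,X,V)$. For bounded continuous $f$ and $g$, the identity
$$
\mathbb E[f(X_j)g(F_j,V_j)]=\mathbb E\Big[g(F_j,V_j)\int f\,dF_j\Big]
$$
passes to the limit. Thus $X\mid(F,V)\sim F$.

If $t$ is infinite, this says that $F$ is the point mass at $X$. That is impossible in the continuous cases. In the Poisson case it implies $X\equiv0$, contrary to regularity. So $t$ is finite, and $(F,t,V)$ is a structure generating $P_G$. Theorems 1–3 give $t=\tau$. ∎

**Corollary 1.** Fix $\varepsilon>0$. By Theorem 4, all laws whose effect differs from $\tau$ by more than $\varepsilon$ lie outside some weak neighbourhood $\mathcal U$ of the true law. Let $\ell_n$ be the likelihood ratio against the true law. We use the two parts of the argument of Schwartz (1965); see Ghosal and van der Vaart (2017, Chapter 6).

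- For any fixed prior $\Pi$, there is a $c>0$ such that $\int_{\mathcal U^c}\ell_n\,d\Pi\le e^{-cn}$ eventually, almost surely.
- If the true law is in the Kullback–Leibler support of $\Pi$, then for every $c'>0$ we have $\int\ell_n\,d\Pi\ge e^{-c'n}$ eventually, almost surely.

These prove (i).

For (ii), work with the law of $(Z,X,Y)$. The law of $Z$ cancels from $\ell_n$. The law of $(X,Y)$ is regular, since $0<\mathbb E[e^Y;X=1]\le e^\tau\mathbb Ee^W<\infty$.

The gIVBMA prior $\Pi_n$ depends on $n$ and on the data. For large $n$, however, the prior on each $g/n$ is fixed. It is a point mass at one under BRIC, and has density proportional to $(1+g/n)^{-a/2}$ under hyper-$g/n$. Given the models, $\Sigma$ and these ratios, the coefficients are centred Gaussian. Their precision matrices are fixed multiples of the sample second-moment matrices of the included regressors.

These finitely many matrices converge almost surely to positive definite limits, because $\operatorname{var}(Z)$ is nonsingular, $\mathbb EX^2<\infty$ and $\operatorname{var}(X\mid Z)>0$. Eventually each lies between half and twice its limit. Comparing Gaussian densities gives
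$$
C^{-1}\Pi_-\le\Pi_n\le C\,\Pi_+ .
$$
Here $C$ depends only on the dimension, and the fixed priors $\Pi_+$ and $\Pi_-$ use half and twice the limiting matrices, respectively.

The Kullback–Leibler divergence between observed laws is at most the divergence with $\log\lambda$ also observed. The latter is a sum of two expected Gaussian divergences, one for $\log\lambda$ given $Z$ and one for $Y$ given $(Z,\lambda,X)$. It is finite and continuous in the parameters. Under $\Pi_-$, the full models have positive probability and a positive parameter density, so the true law is in its Kullback–Leibler support. Bounding the numerator of the posterior with $\Pi_+$ and the denominator with $\Pi_-$ proves (ii). ∎

### S.2.6 Proof of Theorem 5

**(i)** Each set $D$ is an intersection of at most four half-planes. Half-planes have VC dimension three, so these sets pick out at most $(n+1)^{12}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives
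$$
\Pr(\|\mathbb P_n-P\|>\varepsilon)\le8(n+1)^{12}e^{-n\varepsilon^2/32}.
$$
This proves coverage, and shows that $\|\mathbb P_n-P\|\to0$ almost surely. On that event, any sequence of laws within $\varepsilon_n$ of $\mathbb P_n$ converges weakly to $P$, since the sets $D$ include all quadrants. Theorem 4 then gives $r_n\to0$.

**(ii)** On $E_n$, each $t\in C_n$ is the effect of a structure whose observed law $P'$ satisfies $\|P'-P\|\le2\varepsilon_n$. Put $\delta=t-\tau$ and $V=Y-tX$. Under $P'$, the law of $X$ given $V$ is a mixture of members of $\mathcal F$. Under $P$, we have $V=W-\delta X$.

For the Poisson family, let $j=\lfloor\sqrt k\rfloor\le k/2$. The probabilities $p_k$ of any Poisson law satisfy
$$
p_k^2=p_{k-j}p_{k+j}\prod_{i=1}^j\frac{k+i}{k-j+i}\le e^2p_{k-j}p_{k+j},
$$
and hence $p_k\le2(p_{k-j}+p_{k+j})$. With $B=[-\delta k-b,-\delta k+b]$, it follows that
$$
P'(X=k,V\in B)\le2P'(X=k-j,V\in B)+2P'(X=k+j,V\in B).
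$$
Suppose $|\delta|j>2b$. Under $P$, the left event equals $\{X=k,|W|\le b\}$. The two events on the right are disjoint, and each implies $|W|>b$. Transferring the inequality from $P'$ to $P$ gives $\Pr(X=k)\le3\Pr(|W|>b)+10\varepsilon_n$, contrary to the hypothesis.

Each Gamma density of shape $r$ is $x^{r-1}$ times a decreasing function, so $F[a,2a]\le8^rF(0,a/4]$. Suppose $\delta>4b/a$ and take $B=(-\infty,-\delta a/2]$. Then
$$
P'(a\le X\le2a,V\in B)\le8^rP'(X\le a/4,V\in B).
$$
Under $P$, the left event contains $\{a\le X\le2a,|W|\le b\}$, and the right event implies $W<-b$. Transferring the inequality to $P$ contradicts the hypothesis. The case $\delta<-4b/a$ is symmetric.

**(iii)** Reparametrise so that the interval is $[-a,a]$ and $\nu=F_0$. For small $\delta>0$, define two Gaussian laws for $(\eta,W)$:

- under $\mu$, the variables $\eta\sim N(0,\delta^2)$ and $W\sim N(0,1)$ are independent;
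- under $\mu'$, we have $W\sim N(0,1)$ and $\eta=-\delta W$.

Let $G$ and $G'$ be proportional to $e^{A(\eta)}1\{|\eta|\le a\}$ times $\mu$ and $\mu'$, with effects $0$ and $\delta$, respectively. By dominated convergence, $\mathbb Ee^{W^2/4}\to\sqrt2$ under both as $\delta\to0$. So both belong to $\mathcal G$ for small $\delta$. They give the same law to $\eta$, and hence to $X$.

Under $G$, the law of $Y$ given $X=x$ is standard normal, with density $\phi$. Under $G'$, its density is proportional to
$$
\phi(y-\delta x)\,e^{-\delta x(y-\delta x)}1\{|\delta y-\delta^2x|\le a\}
=e^{\delta^2x^2/2}\,\phi(y)\,1\{|\delta y-\delta^2x|\le a\}.
$$
This is a truncated standard normal law. With $\xi\sim N(0,1)$, the total variation distance between $P_G$ and $P_{G'}$ is therefore at most
$$
\Pr(\delta|\xi|>a/2)+\Pr(\delta^2|X|>a/2)\le Ce^{-c_1/\delta^2}.
$$
The last step holds because the laws $F_\eta$ have uniformly exponential tails for $|\eta|\le a$.

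Take $\delta^2=c_1/(2\log n)$. The distance between the two $n$-fold product laws is then at most $C/n$. Any estimator therefore has error at least $\delta/2$, with probability at least $(1-C/n)/2$, under one of the two structures. ∎
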